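# Sharp Mixing and Tail Conditions for the Mean Square Error of Semi-Recursive Estimates in a Nonlinear Heteroscedastic Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study semi-recursive kernel substitution estimates in a stationary nonlinear autoregression with a bounded positive innovation density and volatility bounded away from zero, under smoothness conditions and with regularly varying bandwidths. Let $v_n$ be the order of the mean square error for independent data. Estimates bounded by $M_n$ keep the classical principal part of this error if the strong mixing coefficient is $o(v_n/M_n^2)$ and the innovations satisfy an explicit tail condition. For consecutive lags, both conditions are also necessary for the formula to hold for all such estimates. For the unmodified estimates of the conditional mean and variance with standard nonnegative compactly supported kernels, no bound is required. Under exponential mixing a logarithmic moment condition then suffices, and it is necessary in the linear first order model.

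## 1. INTRODUCTION. STATEMENT OF THE PROBLEM

Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary solution of
$$X_t=\Psi(U_t)+\Phi(U_t)\xi_t,\qquad U_t=(X_{t-i_1},\dots,X_{t-i_m}),\tag{1}$$
where $1\le i_1<\dots<i_m$. Each $\xi_t$ is independent of $\mathcal F_{t-1}=\sigma(X_s,\ s<t)$ and is a copy of a variable $\xi$ with density $f$, mean 0 and variance 1. We call the lags *consecutive* if $i_j=j$ for all $j$. The strong mixing coefficient is
$$\alpha(n)=\sup\{|\mathsf P(F\cap F')-\mathsf P(F)\mathsf P(F')|:\ F\in\mathcal F_0,\ F'\in\sigma(X_s,\ s\ge n)\}.$$

Following Kitaeva and Koshkin [1], we treat the conditional mean $\Psi$, the volatility $\Phi^2$ and the sensitivity functions $\partial_j\Psi$ in one scheme. Fix a point $x\in\mathsf R^m$, a highest power $k\ge1$ and a highest order of differentiation $r\in\{0,1\}$. Let $p$ be the density of $U_t$, and put
$$\mu_i(u)=\mathsf E(\Psi(u)+\Phi(u)\xi)^i,\qquad a_i=p\mu_i,\qquad A=\big(\partial_ja_i(x)\big)_{0\le i\le k,\ 0\le j\le rm}.$$
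Here $\partial_0$ is the identity, and $r_j=\min(j,1)$ is the order of $\partial_j$. The quantity to be estimated is $H(A)$ for a given function $H$. The three characteristics correspond to
$$H(z)=\frac{z_{10}}{z_{00}},\qquad H(z)=\frac{z_{20}}{z_{00}}-\frac{z_{10}^2}{z_{00}^2},\qquad H(z)=\frac{z_{1j}}{z_{00}}-\frac{z_{10}z_{0j}}{z_{00}^2},\tag{2}$$
with $(k,r)=(1,0)$, $(2,0)$ and $(1,1)$, respectively. Given a kernel $\mathbf K(z)=K(z_1)\cdots K(z_m)$ and bandwidths $h_t$, the vector $A$ is estimated recursively by
$$A_n=\frac1n\sum_{t=1}^n\zeta_t,\qquad \zeta_t^{ij}=\frac{X_t^i}{h_t^{m+r_j}}\,(\partial_j\mathbf K)\Big(\frac{x-U_t}{h_t}\Big).\tag{3}$$

Theorem 2 of [1] gives the principal part of the mean square error (MSE) of $H(A_n)$; see also [2]. It rests on Koshkin's moment expansions [3]. Its hypotheses force $\alpha(n)=o(n^{-6})$ and eight conditional moments. They include a twice differentiable $H$ and a slowly growing deterministic majorant of $|H(A_n)|$. They also involve joint densities of the vectors $(U_t,X_t)$ at distinct times. In model (1) these densities do not all exist, because $X_t$ is a coordinate of $U_{t+i_1}$.

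For the regression function, Bosq and Cheze-Payaud [4] obtained the exact MSE under an exponential moment condition. Amiri [5, 6] treated recursive estimates, with an exponential moment, bounded joint densities and $\alpha(n)=O(n^{-\theta})$, $\theta>2$. Doukhan and Lang [7] bound the order of the moments of a ratio under polynomial moment conditions. Johannes and Subba Rao [8] give upper bounds for slow mixing, which reach the usual order for mixing exponents above 2. For density estimates of *linear* processes, Hall and Hart [9] found the exact effect of long memory. Limit laws for recursive estimates under predictive dependence conditions are proved in [10].

Our main result, Theorem 2, determines when the MSE formula holds under conditions (C1)–(C5) below. For consecutive lags it is a necessary and sufficient condition for each individual model (1). For bounded estimates it allows nonsummable mixing coefficients. Theorem 3 removes its tail condition for the functions (2). Theorem 4 removes the majorant for the conditional mean and variance. Slow mixing is relevant for (1) when $\Psi$ resembles a unit root far from the origin [11].

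## 2. MOMENTS AND DEVIATIONS OF THE ESTIMATES OF THE FUNCTIONALS $a_i(x)$ AND THEIR DERIVATIVES

The following conditions are assumed throughout.

**(C1)** The density $f$ is bounded, and is bounded away from zero on compact sets; $\mathsf E\xi^{2k}<\infty$. The Borel functions $\Psi,\Phi$ are continuous at $x$, $|\Psi|+\Phi$ is bounded by a polynomial, and $\inf\Phi>0$.

**(C2)** If $r=1$, then $\Psi,\Phi$ are Lipschitz, $f\in C^1$, and $(1+|z|)|f'(z)|$ is bounded and integrable.

**(C3)** $p(x)>0$, and $a_0,\dots,a_k$ belong to $C^{\nu+r}$ near $x$, where $\nu\ge2$ is even.

**(C4)** $K$ is even, $\int K=1$, $\int z^lK(z)dz=0$ for $0<l<\nu$, and $(1+|z|)^NK(z)$ is bounded for every $N$. If $r=1$, then $K$ is absolutely continuous and $K'$ obeys the same bounds.

**(C5)** $(h_n)$ is nonincreasing and regularly varying with index $-\lambda$, where $0<\lambda<1/\max(\nu,m+2r)$.

These conditions are not implied by those of [1]. In particular, (C1) and (C2) take the place of the joint density assumptions. Put
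$$\Delta_n=A_n-A,\qquad s_n=\frac1{nh_n^{m+2r}},\qquad v_n=s_n+h_n^{2\nu},\qquad y_n=nh_n^{m+r}.$$
Then $v_n$ is regularly varying with index $-\kappa$, where $\kappa=\min\{1-\lambda(m+2r),\,2\nu\lambda\}\in(0,1)$.

For $H$ differentiable at $A$, write $H_{ij}=\partial H(A)/\partial z_{ij}$ and define
$$V_n(H)=\sum_{j=0}^{rm}\frac{\int(\partial_j\mathbf K)^2}{(1+\lambda(m+2r_j))\,nh_n^{m+2r_j}}\sum_{i,i'=0}^kH_{ij}H_{i'j}\,a_{i+i'}(x)+\frac{h_n^{2\nu}}{(1-\lambda\nu)^2}\Big(\sum_{i,j}H_{ij}\omega_{ij}\Big)^2,\tag{4}$$
where $\omega_{ij}=\frac1{\nu!}\int z^\nu K(z)dz\,\sum_{l=1}^m\partial_l^\nu\partial_ja_i(x)$. This is the principal part of the MSE for independent observations. We write $\mathsf E[Y;F]$ for $\mathsf EY1_F$.

**Lemma 1** (moments of the deviations). *Let $\alpha(n)=o(v_n)$. Then:*

(a) $\mathsf E(\nabla H(A)\cdot\Delta_n)^2=V_n(H)+o(v_n)$, *and* $\mathsf E|\Delta_n|^2=O(v_n)$;

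(b) $\mathsf E[|\Delta_n|^2;|\Delta_n|>\varepsilon]=o(v_n)$ *for every* $\varepsilon>0$;

(c) *if* $k=2$, *then* $\mathsf E(\Delta_n^{10})^4=o(v_n)$.

In the next two statements, $(b_n)$ is any regularly varying sequence with negative index.

**Lemma 2** (returns and the mixing rate). *Let the lags be consecutive, let $B\subset\mathsf R^m$ be a bounded Borel set, and let $N_n=\#\{1\le t\le n:U_t\in B\}$. If $\mathsf P(N_n\le\log^2n)=o(b_n)$, then $\alpha(n)=o(b_n)$.*

**Theorem 1** (deviation probabilities of $A_n$). *Consider the relations*
$$\alpha(n)=o(b_n),\tag{5}$$
$$nh_n^m\,\mathsf P(|\xi|^k>y_n)=o(b_n),\tag{6}$$
$$\mathsf P(|\Delta_n|>\varepsilon)=o(b_n)\quad\text{for all }\varepsilon>0.\tag{7}$$

(a) *Together,* (5) *and* (6) *imply* (7). *For the components $\Delta_n^{0j}$,* (5) *alone suffices.*

(b) *Relation* (7) *implies* (6).

(c) *For consecutive lags,* (7) *implies* (5).

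Theorem 1 is an analogue of the Baum–Katz theorem [12]. Deviation bounds for slowly mixing sequences, with examples of their sharpness, appear in [13, 14]. The link between mixing rates and return times goes back to Bolthausen [15]. For dynamical systems, recurrence times were derived from large deviations in [16]. All proofs are in the Appendix.

## 3. A CRITERION FOR THE MSE FORMULA OF SUBSTITUTION ESTIMATES

Let $H$ be a Borel function defined near $A$ and differentiable at $A$. A *substitution estimate* of $H(A)$ is a statistic $\widehat H_n=H_n(A_n)$, where the real Borel functions $H_n$ satisfy
$$\sup_{|z-A|\le\varepsilon_0}|H_n(z)-H(z)|=o(v_n^{1/2})$$
for some $\varepsilon_0>0$. It has *majorant* $M_n$ if $|\widehat H_n|\le CM_n$ almost surely, for some constant $C$. We write $\mathsf u^2(\widehat H_n)=\mathsf E(\widehat H_n-H(A))^2$.

The definition covers $H(A_n)$ itself and its truncations at levels tending to infinity. It also covers the piecewise smooth approximations of [1, 3],
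$$\widetilde H_n=\frac{H(A_n)}{(1+\delta_n|H(A_n)|^\tau)^\rho},\qquad \tau>0,\quad\rho\tau\ge1,\quad 0<\delta_n=o(v_n^{1/2}),\tag{8}$$
which have majorant $\delta_n^{-1/\tau}$.

**Lemma 3** (error near $A$). *If $\alpha(n)=o(v_n)$, then for every substitution estimate and all sufficiently small $\varepsilon>0$,*
$$\mathsf E[(\widehat H_n-H(A))^2;|\Delta_n|\le\varepsilon]=V_n(H)+o(v_n).$$

**Theorem 2** (criterion for the MSE formula). *Fix $H$. Let $M_n\ge1$ be regularly varying, and put $b_n=v_n/M_n^2$. If* (5) *and* (6) *hold, then*
$$\mathsf u^2(\widehat H_n)=V_n(H)+o(v_n)\tag{9}$$
*for every substitution estimate of $H(A)$ with majorant $M_n$. Conversely, if* (9) *holds for all these estimates, then* (6) *holds, and for consecutive lags so does* (5).

For $M_n=1$, condition (6) follows from $\mathsf E\xi^{2k}<\infty$, since $nh_n^m/y_n^2=s_n$. Thus, for consecutive lags, all bounded substitution estimates satisfy (9) if and only if $\alpha(n)=o(v_n)$. Inserting powers of $n$ into (5) and (6) gives the following.

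**Corollary** (bandwidths of optimal order). *Let $h_n=cn^{-1/(2\nu+m+2r)}$, so that $\kappa=2\nu/(2\nu+m+2r)$. Let $M_n=n^{\kappa\gamma}$ with $\gamma\ge0$. Then the two conditions of Theorem 2 read*
$$\alpha(n)=o\big(n^{-\kappa(1+2\gamma)}\big),\qquad \mathsf P(|\xi|^k>y)=o\big(y^{-2-4\nu\gamma/(2\nu+r)}\big)\quad(y\to\infty).$$

The setting of [1] is $k=2$, $\gamma\le1/4$. In that whole range, $\alpha(n)=O(n^{-3/2})$ and $\mathsf E|\xi|^5<\infty$ suffice, and four moments suffice for $\gamma=0$.

The remainder in (9) cannot in general be replaced by the $O(v_n^{3/2})$ stated in [1]. Take independent normal $X_t$, $m=1$, $r=0$, $\nu=2$, $h_n=n^{-1/5}$ and $H(z)=z_{00}$. Then $|H(A_n)|\le Cv_n^{-1/4}$ and
$$\operatorname{var}\zeta_t^{00}=h_t^{-1}p(x)\textstyle\int K^2-p^2(x)+O(h_t),\qquad \mathsf E\zeta_t^{00}=p(x)+\omega_{00}h_t^2+O(h_t^4).$$
The MSE is therefore $V_n(H)-p^2(x)/n+O(n^{-6/5})$, whereas $v_n^{3/2}\asymp n^{-6/5}$.

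## 4. IDENTIFYING THE CONDITIONAL MEAN, VOLATILITY, AND SENSITIVITY FUNCTIONS

For the functions (2) we use the values of $k,r$ listed there, and set $H(z)=0$ when $z_{00}=0$. The inner sum in the leading variance term of (4) equals $\Phi^2(x)/p(x)$ for the mean and the sensitivity. For the volatility it equals $\Phi^4(x)(\mathsf E\xi^4-1)/p(x)$.

**Theorem 3** (MSE without a tail condition). *Let $H$ be one of the functions* (2). *Let $\widehat H_n$ be a substitution estimate with a regularly varying majorant $M_n\ge1$, and suppose $|\widehat H_n|\le|H(A_n)|$. If $\alpha(n)=o(v_n/M_n^2)$, then* (9) *holds.*

Thus (8) with $\delta_n=v_n$ satisfies (9) as soon as $\alpha(n)=o(v_n^{1+2/\tau})$. Truncation at $\pm\log n$ needs only $\alpha(n)=o(v_n/\log^2n)$. The only moments required are those that occur in (4).

We now turn to the unmodified estimates. With $w_t=\zeta_t^{00}$, $D_n=w_1+\dots+w_n$ and $0/0=0$, they are
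$$\Psi_n=\frac1{D_n}\sum_{t=1}^nw_tX_t,\qquad \Phi_n^2=\frac1{D_n}\sum_{t=1}^nw_tX_t^2-\Psi_n^2.$$
In [1] the majorant for $\Psi_n$ is obtained by assuming that $X_t$ is bounded, which a positive innovation density excludes.

**Theorem 4** (MSE without a majorant). *Let $r=0$ and $\nu=2$. Let $K\ge0$ have compact support, with $\operatorname{mes}\{0<\mathbf K<\delta\}=O(\delta^a)$ for some $a>0$. Let $\widehat H_n$ be $\Psi_n$ (with $k=1$) or $\Phi_n^2$ (with $k=2$).*

(a) *Formula* (9) *holds if there are numbers $z_n\ge\log n$ such that*
$$z_n\alpha(n)+\mathsf E[\xi^{2k};\xi^{2k}>z_n]=o(v_n).\tag{10}$$

(b) *If $\alpha(n)$ decreases exponentially, then* (9) *holds provided that*
$$\mathsf E[\xi^{2k};|\xi|>e^n]=o(v_n).\tag{11}$$
*For the model $X_t=\beta X_{t-1}+\xi_t$ with $m=1$ and $0<|\beta|<1$, condition* (11) *is necessary and sufficient for* (9).

(c) *If the lags are consecutive, $H(A)\ne0$ and $\mathsf u^2(\widehat H_n)=O(v_n)$, then $\alpha(n)=o(n^{-\theta})$ for every $\theta<\kappa$.*

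The kernel condition holds for the uniform, triangular and Epanechnikov kernels.

Suppose $\mathsf E|\xi|^{kq}<\infty$ with $q>2$. Taking $z_n=n^{2\theta/q}$ for large $n$ shows that (10) holds when $\alpha(n)=O(n^{-\theta})$ and $\theta>\kappa q/(q-2)$. So, for consecutive lags, $H(A)\neq0$ and innovations with all moments, the critical mixing exponent is $\kappa$. At the optimal bandwidth it equals $4/(4+m)$.

At that bandwidth, (11) follows from $\mathsf E\xi^{2k}(\log^+|\xi|)^{4/(4+m)}<\infty$. The logarithm comes from feedback: one very large innovation enters the numerator and then keeps the process away from $x$ for the rest of the sample.

For example, take the linear model with an even, positive density $f$ that has bounded continuous derivatives up to order two. Let $f(z)\asymp|z|^{-5}(\log|z|)^{-1-\epsilon}$ at infinity. The process is exponentially mixing and $\mathsf E\xi^4<\infty$. Yet (A.9) below gives $\mathsf u^2(\Phi_n^2)\ge cn^{-\epsilon}$, where $\epsilon>0$ may be arbitrarily small.

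## 5. CONCLUSION

Under (C1)–(C5), the MSE formula for substitution estimates with majorant $M_n$ is governed by two quantities. One is the mixing coefficient at a lag equal to the sample size. The other is the probability that a single innovation displaces $A_n$. It suffices that both be $o(v_n/M_n^2)$. For consecutive lags this is also necessary if the formula is to hold for all such estimates. For lags with gaps we have proved sufficiency, and necessity of the tail condition only. The unmodified estimates of the mean and volatility satisfy the same formula under the conditions of Theorem 4.

## APPENDIX

The sign ▽ closes a proof. Constants $c,C>0$ do not depend on $n,t$ and may change from line to line.

We use standard facts about a regularly varying sequence $c_n$ of index $\iota$ [17]. First, $c_{\lfloor an\rfloor}/c_n\to a^\iota$. Second, $\sum_{t\le n}c_t\sim nc_n/(1+\iota)$ if $\iota>-1$. Third, $c_n$ is equivalent to a monotone sequence if $\iota\ne0$.

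If $g_t$ are real martingale differences whose conditional variances sum to at most a constant $S$, then for $u,y>0$
$$\mathsf E\Big(\sum g_t\Big)^4\le C\Big(S^2+\sum\mathsf Eg_t^4\Big),\qquad \mathsf P\Big(\Big|\sum g_t\Big|\ge u\Big)\le\sum\mathsf P(|g_t|>y)+2\Big(\frac{eS}{uy}\Big)^{u/y}.\tag{A.1}$$
The first bound is Rosenthal's inequality [18, Theorem 2.12]. The second follows from Freedman's inequality [19, Theorem 4.1] applied to $\pm g_t1\{\pm g_t\le y\}/y$. These variables are at most 1 and have nonpositive conditional means.

**Preliminary bounds.** Put
$$\ell=i_m+1,\qquad\eta_t=1+|\xi_t|^k,\qquad L_t=(1+|x-U_t|/h_t)^{-m-1}.$$
The conditional density of $X_s$ given $\mathcal F_{s-1}$ is at most $\sup f/\inf\Phi$. By successive conditioning, $U_t$ has a uniformly bounded conditional density $q_t$ given $\mathcal F_{t-\ell}$. Polynomial growth of $\Psi,\Phi$ and (C4) now give
$$|\zeta_t|\le Ch_t^{-m-r}L_t\eta_t,\qquad\mathsf E(L_t\mid\mathcal F_{t-\ell})\le Ch_t^m,\qquad\mathsf E(|\zeta_t|^2\mid\mathcal F_{t-\ell})\le Ch_t^{-m-2r}.\tag{A.2}$$
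For the component $\zeta_t^{ij}$, the first bound holds with $1+|\xi_t|^i$ in place of $\eta_t$ and $r_j$ in place of $r$.

Let $G_t=\mathsf E(\zeta_t\mid\mathcal F_{t-\ell})$. We claim that $|G_t|\le C$. For $j=0$ this follows from (A.2).

For $j\ge1$, note that the conditional density of $(X_{t-i_m},\dots,X_{t-1})$ is a product of factors $f(z_s)/\Phi(u_s)$, where $z_s=(x_s-\Psi(u_s))/\Phi(u_s)$. By (C2), its derivative along any coordinate line is almost everywhere at most $C\prod_s\tilde f(z_s)/\Phi(u_s)$, where $\tilde f(z)=f(z)+(1+|z|)|f'(z)|$. Bound the factors indexed by the coordinates of $U_t$ by constants, and integrate the other coordinates from the latest to the earliest. This shows that $q_t$ is Lipschitz with a nonrandom constant. Since $\int\partial_j\mathbf K=0$,
$$|G_t^{ij}|=h_t^{-1}\Big|\int\partial_j\mathbf K(z)\big[(\mu_iq_t)(x-h_tz)-(\mu_iq_t)(x)\big]dz\Big|\le C.$$

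We use a martingale decomposition of the kind introduced for kernel estimates by Wu and Mielniczuk [20]; see also [10]. With $d_t=\zeta_t-G_t$, write
$$\Delta_n=B_n+Q_n+R_n,\qquad B_n=\mathsf EA_n-A,\quad Q_n=\frac1n\sum_{t\le n}d_t,\quad R_n=\frac1n\sum_{t\le n}(G_t-\mathsf EG_t).$$
Along each residue class modulo $\ell$, the $d_t$ are martingale differences. By (A.2), their conditional variances sum to at most $Cn^2s_n$. We apply (A.1) separately to each class and each component.

By the Markov property, $G_t$ is a function of $X_{t-2\ell+2},\dots,X_{t-\ell}$. The covariance inequality for bounded variables [13] therefore gives, for any interval $J$ of $n$ positive integers,
$$\mathsf E\Big|\frac1n\sum_{t\in J}(G_t-\mathsf EG_t)\Big|^2\le C\bar\alpha_n,\qquad\bar\alpha_n=\frac1n\Big(1+\sum_{t\le n}\alpha(t)\Big).\tag{A.3}$$

To find the bias, let $\chi$ be a smooth cutoff that equals 1 near $x$ and has compact support in the neighbourhood from (C3). The function $(1-\chi)a_i$ is polynomially bounded, so it contributes $O(h_t^N)$ to $\mathsf E\zeta_t^{ij}$ for every $N$. The contribution of $\chi a_i$ is $\int\mathbf K(z)\,\partial_j(\chi a_i)(x-h_tz)\,dz$. By Taylor's formula this is $\partial_ja_i(x)+\omega_{ij}h_t^\nu+o(h_t^\nu)$. Hence
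$$B_n^{ij}=\frac{\omega_{ij}h_n^\nu}{1-\lambda\nu}+o(h_n^\nu).\tag{A.4}$$

**Proof of Lemma 1.** (a) Since $\kappa<1$, (A.3) gives $\mathsf E|R_n|^2=o(v_n)$.

The vectors $d_s,d_t$ are uncorrelated for $t-s\ge\ell$. For $0\le t-s<\ell$, we have $\mathsf Ed_sd_t^{\mathrm T}=\mathsf E\zeta_s\zeta_t^{\mathrm T}+O(h_t^{-r})$.

Let $0<t-s<\ell$. Then $L_s$ is $\mathcal F_{t-i_1-1}$-measurable, and $L_t\le(1+|x_1-X_{t-i_1}|/h_t)^{-2}$. Thus $\mathsf EL_sL_t^2\le Ch_t^{m+1}$, and
$$\mathsf E|\zeta_s||\zeta_t|\le Ch_t^{-2m-2r}(\mathsf EL_s\eta_s^2)^{1/2}(\mathsf EL_sL_t^2)^{1/2}\le Ch_t^{-m-2r+1/2}.$$
These pairs contribute $o(s_n)$ to the covariance of $Q_n$.

For $s=t$, dominated convergence gives
$$\mathsf E\zeta_t^{ij}\zeta_t^{i'j'}=h_t^{-m-r_j-r_{j'}}\Big(a_{i+i'}(x)\int\partial_j\mathbf K\,\partial_{j'}\mathbf K+o(1)\Big).$$
The integral vanishes for $j\ne j'$, because $\int KK'=0$. Summing over $t$ and using (A.4) proves (a).

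(b) Let $F_n=\{|\Delta_n|>\varepsilon\}$. By (a), $\mathsf P(F_n)\to0$, so it suffices to show that $\mathsf E[|Q_n|^2;F_n]=o(s_n)$. Construct $Q_n'$ in the same way as $Q_n$, but from $\zeta_t1\{\eta_t\le z\}$. By (A.1) and (A.2),
$$\mathsf E|Q_n-Q_n'|^2\le Cs_n\mathsf E[\eta_1^2;\eta_1>z],\qquad\mathsf E|Q_n'|^4\le C_z\big(s_n^2+n^{-3}h_n^{-3m-4r}\big)\le C_z's_n^2.$$
By the Cauchy–Schwarz inequality, $\limsup s_n^{-1}\mathsf E[|Q_n|^2;F_n]\le C\mathsf E[\eta_1^2;\eta_1>z]$. Let $z\to\infty$.

(c) As $\mathsf E\xi^4<\infty$, the fourth moment bound applies to $Q_n^{10}$ without truncation. Moreover, $|R_n|^4\le C|R_n|^2$ and $|B_n|^4=O(v_n^2)$. ▽

**Proof of Lemma 2.** The blocks $W_j=(X_{jm},\dots,X_{jm-m+1})$ form a stationary Markov chain. By (C1), its transition density $q(w,w')$ is bounded, and is bounded away from zero on bounded sets.

*Step 1: regeneration.* We use Nummelin's splitting [21]. Choose a cube $\Gamma=[-a,a]^m\supset B$, and let $c_1=\inf_{\Gamma\times\Gamma}q$. Let $(\upsilon_j)_{j\in\mathbb Z}$ be independent uniform variables on $[0,1]$, independent of the chain. *Mark* the index $j$ if
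$$W_{j-1},W_j\in\Gamma\quad\text{and}\quad\upsilon_j\,q(W_{j-1},W_j)\le c_1.$$
Given the history up to $j-1$ and the fact that $j$ is marked, $W_j$ is uniform on $\Gamma$. Let $\sigma_1<\sigma_2<\dots$ be the positive marked indices.

Suppose $U_t\in B$. With conditional probability at least $c$, all of $X_t,\dots,X_{t+2m-1}$ lie in $[-a,a]$, and some $j$ with $t\le jm\le t+2m-2$ is marked. Indeed, the values $X_{t-m},\dots,X_{t+2m-1}$ contain two successive blocks $W_{j-1},W_j$ with such a $j$, and $q$ is bounded.

Apply this at successive visits to $B$ that are at least $2m$ apart. We obtain
$$\mathsf P(\sigma_1>n+1)\le\mathsf P(N_n\le\log^2n)+(1-c)^{(\log^2n)/(2m)}=o(b_n).$$
By stationarity, all $\sigma_i$ are finite. The segments $(W_{\sigma_i},\dots,W_{\sigma_{i+1}-1})$, $i\ge1$, are independent and identically distributed. Let $T$ be the length of one segment. Decomposing according to the last nonpositive marked index gives
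$$\mathsf P(\sigma_1>n)\ge\mathsf P(0\text{ is marked})\sum_{i\ge n}\mathsf P(T>i).$$
Hence $\mathsf ET<\infty$ and $n\mathsf P(T>n)=o(b_n)$. In particular, $\mathsf E\min(T,n)^2=O(n^{1-c})$ for some $c\in(0,1)$.

*Step 2: occupation of a large cube.* Let $Z_i$ count the terms of the $i$th segment that lie outside a cube $\Gamma'$. Choose $\Gamma'$ so large that $\mathsf EZ_1\le1/16$. Applying (A.1) to the centred variables $\min(Z_i,\delta n)$ gives
$$\mathsf P\Big(\sum_{i\le n}Z_i>\frac n8\Big)\le n\mathsf P(T>\delta n)+2(Cn^{-c}/\delta)^{1/(16\delta)}.$$
This is $o(b_n)$ for small $\delta$. At most $\sigma_1+Z_1+\dots+Z_n$ of the blocks $W_1,\dots,W_n$ lie outside $\Gamma'$. So, outside an event of probability $o(b_n)$, at least $3n/4$ of them lie in $\Gamma'$.

*Step 3: coupling.* Run two copies $W,W'$ of the chain from independent stationary states at time 0. Since $q$ is bounded below on $\Gamma'\times\Gamma'$, we can couple the transitions so that the copies meet with probability at least $c$ whenever both are in $\Gamma'$. After meeting they move together.

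By Step 2, outside an event of probability $o(b_n)$, both copies are in $\Gamma'$ at no fewer than $n/2$ of the times $1,\dots,n$. The Markov property and the coupling inequality give
$$\alpha(nm+1)\le\mathsf P(W_{n+1}\ne W'_{n+1})\le o(b_n)+(1-c)^{n/2}.$$
Monotonicity of $\alpha$ and regular variation of $b_n$ finish the proof. ▽

**Proof of Theorem 1.** (a) Since $B_n\to0$, we need only treat $R_n$ and $Q_n$.

Split $\{1,\dots,n\}$ into a fixed number $I$ of intervals whose lengths differ by at most one. Call an interval bad if the average of $G_t-\mathsf EG_t$ over it exceeds $\varepsilon/2$ in norm. By (A.3) and (5), a given interval is bad with probability $O(n^{-c})$, where $c$ does not depend on $I$.

The $G_t$ are bounded, so $|R_n|>\varepsilon$ requires at least $\varepsilon I/C$ bad intervals. Choose $N$ with $n^{-cN}=o(b_n)$, and then $I$ with $\varepsilon I/C\ge2N$. If $|R_n|>\varepsilon$, some $N$ pairwise nonadjacent intervals are bad. A union bound and $N-1$ applications of the definition of $\alpha$ give
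$$\mathsf P(|R_n|>\varepsilon)\le C\big(n^{-cN}+\alpha(\lfloor n/I\rfloor-\ell)\big)=o(b_n).$$

For $Q_n$, apply (A.1) with $y=\delta n$. For large $n$,
$$\mathsf P(|Q_n|>\varepsilon)\le C\sum_{t\le n}\mathsf P(|\zeta_t|>\delta n/2)+C\Big(\frac{Cs_n}{\varepsilon\delta}\Big)^{c\varepsilon/\delta}.$$
The last term is $o(b_n)$ for small $\delta$, since $s_n$ has negative index. For the components with $i=0$ the corresponding sum is eventually zero, because $|\zeta_t^{0j}|\le Cn/y_n$. This proves the second assertion.

In general, put $\psi(z)=\sup_{y\ge z}y\mathsf P(\eta_1>y)$. Conditioning on $\mathcal F_{t-1}$ and using (A.2), we get
$$\sum_{t\le n}\mathsf P(|\zeta_t|>\delta n/2)\le\sum_{t\le n}\mathsf P\big(\eta_t>cnh_t^{m+r}/L_t\big)\le C\psi(cy_n)\sum_{t\le n}\frac{\mathsf EL_t}{nh_t^{m+r}}\le\frac{C\psi(cy_n)}{h_n^r}.$$
For $y\ge cy_n$, let $N$ be the largest index with $y_N\le y-1$. The sequence $y_n$ has positive index, so for large $n$ we have $N\ge c'n$ and $y\le2y_N$. By (6), uniformly in such $y$,
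$$y\mathsf P(\eta_1>y)\le2y_N\mathsf P(|\xi|^k>y_N)=o(b_Nh_N^r)=o(b_nh_n^r).$$
This proves (7).

(b) Let $S_t=\zeta_1+\dots+\zeta_t$. For all $t\le n$,
$$\mathsf E(|S_n-S_t|\mid\mathcal F_t)\le Ch_n^{-m-r}+Cn+Cns_n^{1/2}\le C_1n.$$
The three terms bound the first $\ell-1$ summands, the remaining $G_s$, and the remaining $d_s$, respectively.

Take $C_2\ge\max(2C_1,|A|+1)$. Stop at the first $t$ with $|S_t|>2C_2n$, and use the conditional Markov inequality, as in Ottaviani's argument. This gives
$$\mathsf P\Big(\max_{t\le n}|\zeta_t|>4C_2n\Big)\le\mathsf P\Big(\max_{t\le n}|S_t|>2C_2n\Big)\le2\mathsf P(|S_n|>C_2n)=o(b_n).\tag{A.5}$$

Choose a bounded set $\Gamma$ of positive measure on which $|\partial_r\mathbf K|\ge c$. For multiples $t$ of $\ell$ in $(n/2,n]$, let
$$F_t=\{(x-U_t)/h_t\in\Gamma,\ |\xi_t|^k>C_3y_n\}.$$
For large $C_3$ and $n$, we have $|\zeta_t^{kr}|>4C_2n$ on $F_t$.

Put $\pi_n=h_n^m\mathsf P(|\xi|^k>C_3y_n)$. Then $\mathsf P(F_t)\ge c\pi_n$ by (C3), and $\mathsf P(F_s\cap F_t)\le C\pi_n^2$ for $s\ne t$ because $q_t$ is bounded. Also $n\pi_n\le Cs_n\to0$. Bonferroni's inequality gives $\mathsf P(\bigcup F_t)\ge cn\pi_n$, so $n\pi_n=o(b_n)$ by (A.5). Replacing $n$ by $\lfloor cn\rfloor$, with $c$ so small that eventually $C_3y_{\lfloor cn\rfloor}\le y_n$, yields (6).

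(c) Let $B$ be the unit ball centred at $x$. If $U_t\notin B$, then $|\zeta_t^{00}|\le Ch_t$. So on $\{N_n\le\log^2n\}$,
$$|A_n^{00}|\le\frac{C\log^2n}{nh_n^m}+\frac Cn\sum_{t\le n}h_t\to0.$$
For large $n$ this event lies in $\{|\Delta_n|>p(x)/2\}$, and Lemma 2 applies. ▽

**Proof of Lemma 3.** Take $\varepsilon\le\varepsilon_0$ such that $|H(z)-H(A)|\le C|z-A|$ for $|z-A|\le\varepsilon$. Let $Y_n=\widehat H_n-H(A)-\nabla H(A)\cdot\Delta_n$.

Given $\delta>0$, there is $\varepsilon'\in(0,\varepsilon)$ such that $|Y_n|\le\delta|\Delta_n|+o(v_n^{1/2})$ on $\{|\Delta_n|\le\varepsilon'\}$. On $\{\varepsilon'<|\Delta_n|\le\varepsilon\}$ the same bound holds with $C$ in place of $\delta$. Lemma 1 thus gives $\mathsf E[Y_n^2;|\Delta_n|\le\varepsilon]=o(v_n)$.

By the same lemma, $\mathsf E[(\nabla H(A)\cdot\Delta_n)^2;|\Delta_n|\le\varepsilon]=V_n(H)+o(v_n)$. The cross term is $o(v_n)$ by the Cauchy–Schwarz inequality. ▽

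**Proof of Theorem 2.** Under (5) and (6), Theorem 1 shows that the event $\{|\Delta_n|>\varepsilon\}$ contributes at most $CM_n^2\,o(b_n)=o(v_n)$ to the MSE. Lemma 3 then gives (9).

Conversely, fix a small $\varepsilon>0$. Consider two estimates that equal $H(A_n)$ on $\{|\Delta_n|\le\varepsilon\}$, and otherwise equal $H(A)$ and $H(A)+M_n$, respectively. Both are substitution estimates with majorant $M_n$. Their mean square errors differ by $M_n^2\mathsf P(|\Delta_n|>\varepsilon)$. If both satisfy (9) for every small $\varepsilon$, then (7) holds, and parts (b) and (c) of Theorem 1 apply. ▽

**Proof of Theorem 3.** Let $F=\{\max_j|\Delta_n^{0j}|>p(x)/2\}$. By Theorem 1(a), this event contributes at most $CM_n^2\mathsf P(F)=o(v_n)$ to the MSE.

Outside $F$, formulas (2) give $|H(A_n)|\le C(1+|\Delta_n|)$ for the mean and the sensitivity. For the volatility they give $|H(A_n)|\le C(1+|\Delta_n|+|\Delta_n^{10}|^2)$. By parts (b) and (c) of Lemma 1, the event $\{|\Delta_n|>\varepsilon\}\setminus F$ contributes $o(v_n)$. Lemma 3 covers the rest. ▽

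**Proof of Theorem 4.** (a) Put $c_0=p(x)/6$, $u=\lfloor n/2\rfloor$ and
$$F=\{D_n<c_0n\},\qquad F'=\{D_u<c_0n\},\qquad F''=\{D_n-D_{\lfloor2n/3\rfloor}<c_0n\}.$$
Then $F\subset F'\cap F''$. By (10), $\alpha(n)=o(v_n/\log n)$. Theorem 1(a) therefore shows that all three events have probability $o(v_n/\log n)$.

Since $0\le\Phi_n^2\le D_n^{-1}\sum w_tX_t^2$, both estimates satisfy $|\widehat H_n|\le C(1+|\Delta_n|)$ outside $F$. Compactness of the support of $K$ also gives $|\widehat H_n|\le CY$ everywhere, where $Y=D_n^{-1}\sum_{t\le n}w_t\eta_t$. By Lemmas 1 and 3, it remains to show that $\mathsf E[Y^2;F]=o(v_n)$.

*Step 1: relative weights.* Let $\varrho_t=w_t/D_t\in[0,1]$; this variable is $\mathcal F_{t-1}$-measurable. By the kernel condition, the expected number of $t\le n$ with $0<w_t<n^{-2/a}$ is $O(1/n)$.

Consider the indices with $w_t\ge n^{-2/a}$. For all of them except the first, $D_{t-1}\ge n^{-2/a}$ and $\varrho_t\le\log(D_t/D_{t-1})$. As $D_n\le Cn^2$, these indices contribute at most $C\log n$ to $\sum\varrho_t$. Thus, for any event $\Omega'$,
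$$\mathsf E\Big[\sum_{t\le n}\varrho_t^2;\Omega'\Big]\le C\big(\mathsf P(\Omega')\log n+1/n\big).\tag{A.6}$$
Outside $F$ we have $\varrho_t\le w_t/(c_0n)$ for $t>n$. Together with (A.2) and (A.6), this gives $\sum_{n<t\le2n}\mathsf E\varrho_t^2=O(v_n)$. Summing over $n=2^j$ yields
$$\sum_{t\ge1}\mathsf E\varrho_t^2<\infty.\tag{A.7}$$

*Step 2: weighted means.* Let $0\le s<N$ and $\mathsf E\phi^2(\xi)<\infty$. Define the martingale
$$\Lambda_j=\sum_{s<t\le j}\varrho_t\big(\phi(\xi_t)-\mathsf E\phi(\xi)\big),\qquad j\ge s.$$
Summation by parts gives
$$\sum_{s<t\le N}w_t\big(\phi(\xi_t)-\mathsf E\phi(\xi)\big)=D_N\Lambda_N-\sum_{s<t\le N}w_t\Lambda_{t-1}.$$
The absolute value of the right side is at most $2D_N\max_{j\le N}|\Lambda_j|$. By Doob's inequality, for $\Omega'\in\mathcal F_s$,
$$\mathsf E\Big[\Big(\frac1{D_N}\sum_{s<t\le N}w_t\phi(\xi_t)\Big)^2;\Omega'\Big]\le C\,\mathsf E\phi^2(\xi)\;\mathsf E\Big[1+\sum_{s<t\le N}\varrho_t^2;\Omega'\Big].\tag{A.8}$$

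*Step 3: splitting the sample.* Let $z=z_{\lfloor n/7\rfloor}$. Then $Y\le Y_1+Y_2+Y_3$, where
$$Y_1=\frac1{D_u}\sum_{t\le u}w_t\eta_t1\{\xi_t^{2k}\le z\},\qquad Y_2=\frac1{D_u}\sum_{t\le u}w_t\eta_t1\{\xi_t^{2k}>z\},\qquad Y_3=\frac1{D_n}\sum_{u<t\le n}w_t\eta_t.$$
By (A.7) and (A.8), $\mathsf EY_1^2\le C$ and $\mathsf EY_2^2\le C\mathsf E[\xi^{2k};\xi^{2k}>z]=o(v_n)$.

For large $n$, the variable $Y_1^2$ is at most $4z$ and is $\mathcal F_u$-measurable. The event $F''$ depends only on $X_s$ with $s>2n/3-\ell$. Hence
$$\mathsf E[Y_1^2;F'']\le C\mathsf P(F'')+Cz\,\alpha(\lfloor n/7\rfloor)=o(v_n).$$
Finally, $F'\in\mathcal F_u$, so (A.8) and (A.6) give
$$\mathsf E[Y_3^2;F']\le C\big(\mathsf P(F')\log n+1/n\big)=o(v_n).$$
This proves (a).

(b) For sufficiency, take $z_n=e^{cn}$ with small $c$ in (10), and use the regular variation of $v_n$. The linear model is exponentially mixing [22, Lemma 3.1], so only necessity remains.

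Fix an integer $L$ with $e^L|\beta|\ge2$. Let $\Omega_n$ be the intersection of the three independent events
$$\{w_1\ge c,\ w_2\ge c\},\qquad\{|\xi_2|>e^{Ln}\},\qquad\{|\xi_t|\le n\text{ for }3\le t\le n\}.$$
For small $c$ the first has positive probability, since $(X_0,X_1)$ has a positive density. The probability of the third tends to one.

On $\Omega_n$, the variable $X_1$ is bounded, and for large $n$ we have $|X_t|\ge2^{n-1}-n^2$ for $2\le t\le n$. Therefore $w_3=\dots=w_n=0$, and
$$\Psi_n=\frac{w_1X_1+w_2X_2}{w_1+w_2},\qquad\Phi_n^2=\frac{w_1w_2(X_1-X_2)^2}{(w_1+w_2)^2}.$$
In both cases $|\widehat H_n-H(A)|\ge c|\xi_2|^k$, so
$$\mathsf E[(\widehat H_n-H(A))^2;\Omega_n]\ge c\,\mathsf E[\xi^{2k};|\xi|>e^{Ln}].\tag{A.9}$$
On $\Omega_n$ we also have $A_n^{00}=O(1/n)$, and hence $|\Delta_n|>p(x)/2$. If (9) holds, Lemma 3 forces the left side of (A.9) to be $o(v_n)$. Regular variation then gives (11).

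(c) Choose a bounded set $B$ such that $w_t=0$ whenever $U_t\notin B$. On $\{N_n=0\}$ the estimate is zero, so $\mathsf P(N_n=0)=O(v_n)$.

Put $n'=\lfloor n/(1+\log^2n)\rfloor$. If $N_n\le\log^2n$, then one of $1+\lfloor\log^2n\rfloor$ disjoint intervals of length $n'$ contains no visit to $B$. By stationarity,
$$\mathsf P(N_n\le\log^2n)=O(v_{n'}\log^2n)=o(n^{-\theta}),\qquad0<\theta<\kappa.$$
Lemma 2 completes the proof. ▽

## REFERENCES

1. Kitaeva, A.V. and Koshkin, G.M., Semi-Recursive Nonparametric Identification in the General Sense of a Nonlinear Heteroscedastic Autoregression, *Autom. Remote Control*, 2010, vol. 71, no. 2, pp. 257–274.
2. Kitaeva, A.V. and Koshkin, G.M., Nonparametric Semirecursive Identification in a Wide Sense of Strong Mixing Processes, *Probl. Inf. Transm.*, 2010, vol. 46, no. 1, pp. 22–37.
3. Koshkin, G.M., Deviation Moments of the Substitution Estimator and Its Piecewise Smooth Approximations, *Sib. Mat. Zh.*, 1999, vol. 40, no. 3, pp. 605–618.
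4. Bosq, D. and Cheze-Payaud, N., Optimal Asymptotic Quadratic Error of Nonparametric Regression Function Estimates for a Continuous-Time Process from Sampled-Data, *Statistics*, 1999, vol. 32, pp. 229–247.
5. Amiri, A., Recursive Regression Estimators with Application to Nonparametric Prediction, *J. Nonparametr. Stat.*, 2012, vol. 24, pp. 169–186.
6. Amiri, A., Asymptotic Normality of Recursive Estimators under Strong Mixing Conditions, arXiv:1211.5767.
7. Doukhan, P. and Lang, G., Evaluation for Moments of a Ratio with Application to Regression Estimation, arXiv:0805.0228.
8. Johannes, J. and Subba Rao, S., Nonparametric Estimation for Dependent Data with an Application to Panel Time Series, arXiv:0706.3923.
9. Hall, P. and Hart, J.D., Convergence Rates in Density Estimation for Data from Infinite-Order Moving Average Processes, *Probab. Theory Related Fields*, 1990, vol. 87, pp. 253–274.
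10. Huang, Y., Chen, X., and Wu, W.B., Recursive Nonparametric Estimation for Time Series, *IEEE Trans. Inform. Theory*, 2014, vol. 60, no. 2, pp. 1301–1312.
11. Meitz, M. and Saikkonen, P., Subgeometrically Ergodic Autoregressions with Autoregressive Conditional Heteroskedasticity, arXiv:2205.11953.
12. Baum, L.E. and Katz, M., Convergence Rates in the Law of Large Numbers, *Trans. Am. Math. Soc.*, 1965, vol. 120, pp. 108–123.
13. Rio, E., *Asymptotic Theory of Weakly Dependent Random Processes*, Berlin: Springer, 2017.
14. Dedecker, J., Gouëzel, S., and Merlevède, F., Large and Moderate Deviations for Bounded Functions of Slowly Mixing Markov Chains, arXiv:1607.06224.
15. Bolthausen, E., The Berry–Esseen Theorem for Strongly Mixing Harris Recurrent Markov Chains, *Z. Wahrsch. Verw. Gebiete*, 1982, vol. 60, pp. 283–289.
16. Alves, J.F., Freitas, J.M., Luzzatto, S., and Vaienti, S., From Rates of Mixing to Recurrence Times via Large Deviations, arXiv:1007.3771.
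17. Bingham, N.H., Goldie, C.M., and Teugels, J.L., *Regular Variation*, Cambridge: Cambridge Univ. Press, 1987.
18. Hall, P. and Heyde, C.C., *Martingale Limit Theory and Its Application*, New York: Academic, 1980.
19. Freedman, D.A., On Tail Probabilities for Martingales, *Ann. Probab.*, 1975, vol. 3, pp. 100–118.
20. Wu, W.B. and Mielniczuk, J., Kernel Density Estimation for Linear Processes, *Ann. Statist.*, 2002, vol. 30, pp. 1441–1459.
21. Nummelin, E., A Splitting Technique for Harris Recurrent Markov Chains, *Z. Wahrsch. Verw. Gebiete*, 1978, vol. 43, pp. 309–318.
22. Masry, E. and Tjøstheim, D., Nonparametric Estimation and Identification of Nonlinear ARCH Time Series, *Econom. Theory*, 1995, vol. 11, pp. 258–289.
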